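# Rank thresholds for greedy selection in multi-spiked tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tensor PCA with a fixed number $r$ of orthogonal spikes in $\mathbb R^N$, online stochastic gradient descent (SGD) on the Stiefel manifold pairs estimators with spikes according to a greedy maximum selection of the initial correlations. We ask how large $r$ can be before this rule fails, and find that the answer depends on the parity of the tensor order $p\ge3$. For all signal-to-noise ratios of order one, the rule is correct up to $r=N^{1/3-\varepsilon}$ when $p$ is even and up to $r=N^{1/4-\varepsilon}$ when $p$ is odd. Both exponents are optimal, however many samples are used. The cause is that every recovery applies a rank-one update to the remaining correlations, as in Gaussian elimination, with a universal coefficient $\kappa=0.599\ldots$. Including this update gives a corrected rule, which predicts the output of SGD exactly beyond both thresholds.

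## 1. Introduction

When a non-convex loss has many good minima, a description of a gradient method should say which of them it reaches. Multi-spiked tensor PCA, the finite-rank version of the model of Richard and Montanari [11], is one of the few high-dimensional problems where this is known. Ben Arous, Gerbelot and Piccolo [2] showed that online SGD recovers the spikes one after another, by a mechanism they call *sequential elimination*. The pairing of estimators with spikes can be read off the initialization: select the largest weighted correlation, delete its row and column, and repeat.

This *greedy maximum selection* treats the correlations outside the deleted row and column as unaffected by the recovery. For fixed rank, that is accurate enough. For growing rank, the small effects of successive recoveries add up, while the closest contest between two correlations gets tighter. This suggests three questions. (1) Up to which rank is the greedy rule correct? (2) Does it really fail afterwards? (3) If so, what replaces it?

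We answer all three. The critical rank is $N^{1/3}$ for even $p$, where the effects of different recoveries have random signs. It is $N^{1/4}$ for odd $p$, where they have a nonzero mean. In a polynomial range of ranks above these thresholds, sequential elimination still takes place, but it follows a different explicit rule.

### 1.1. Setting

Fix $p\ge3$ and $\bar\lambda\ge1$. Let $V=[v_1,\dots,v_r]$ have orthonormal columns in $\mathbb R^N$, where $r=r(N)$. The signal-to-noise ratios (SNRs) satisfy $\bar\lambda\ge\lambda_1\ge\dots\ge\lambda_r\ge1$. We observe $M$ independent tensors
$$Y^\ell=W^\ell+\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p},$$
where the entries of $W^\ell$ are i.i.d. with a fixed centered sub-Gaussian law.

The loss and the algorithm are those of [2]. On $\mathrm{St}(N,r)=\{X=[x_1,\dots,x_r]:X^\top X=I_r\}$, let $\mathcal L(X;Y)=-\sum_j\lambda_j\langle Y,x_j^{\otimes p}\rangle$. Starting from a uniformly distributed $X_0$, set
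$$X_\ell=R_{X_{\ell-1}}\Big(-\frac\delta N\nabla_{\rm St}\mathcal L(X_{\ell-1};Y^\ell)\Big),\qquad R_X(U)=(X+U)(I_r+U^\top U)^{-1/2},$$
where $\nabla_{\rm St}\mathcal L=\nabla\mathcal L-\frac12X(X^\top\nabla\mathcal L+\nabla\mathcal L^\top X)$. The correlations are $m_{ij}(X)=\langle v_i,x_j\rangle$.

We want to rule out lack of data as a reason for failure. We therefore assume throughout that
$$M\ge N^{C_p},\qquad \delta=\frac{N^{(p-1)/2}(\log N)^{5p}}{pM},\tag{1.1}$$
for a large constant $C_p$, which we do not optimize. No upper bound on $M$ is needed, and the results also hold for the population gradient flow.

**Definition 1.1 (Recovery).** SGD *recovers* $S\subset[r]^2$ if $|m_{ij}(X_M)|\ge1-N^{-1/5}$ for all $(i,j)\in S$ and $|m_{ij}(X_M)|\le N^{-1/5}$ for all $(i,j)\notin S$.

**Definition 1.2 (Greedy maximum selection [2]).** Give the entry $(i,j)$ the score $\lambda_i\lambda_jm_{ij}(X_0)^{p-2}$. Select the entry of largest score, delete its row and column, and repeat while a positive score remains. The set of selected entries is $S_{\rm gr}$.

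### 1.2. Main results

Define two exponents by

| | $\beta_p$ | $\bar\beta_p$ |
|---|---|---|
| $p$ even | $1/3$ | $2/5$ |
| $p$ odd | $1/4$ | $2/7$ |

In all statements, $\varepsilon>0$ is fixed and $N\to\infty$.

**Theorem 1.3 (Validity of the greedy rule).** *If $r\le N^{\beta_p-\varepsilon}$, then SGD recovers $S_{\rm gr}$ with probability tending to one.*

The exponent cannot be increased for any $p$.

**Theorem 1.4 (Failure of the greedy rule).** *Let $\lambda_i=\Lambda(i/r)$, where $\Lambda:[0,1]\to[1,\bar\lambda]$ is nonincreasing and $C^1$. If $p$ is odd, assume that $\Lambda'(0)<0$. If $N^{\beta_p+\varepsilon}\le r\le N^{\bar\beta_p-\varepsilon}$, then with probability tending to one SGD recovers a set different from $S_{\rm gr}$.*

For even $p$, this includes equal SNRs. Both theorems rest on an exact description of the output. Let
$$\kappa=\frac12\int_0^\infty(\cosh u)^{-3/2}\,du=0.599\ldots$$

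**Definition 1.5 (Corrected selection).** Start from $y_{ij}(0)=\sqrt N\,m_{ij}(X_0)$ and let each entry solve $\dot y_{ij}=\lambda_i\lambda_jy_{ij}^{p-1}$. When an entry $(a,b)$ blows up, with sign $s\in\{\pm1\}$, select it and replace
$$y_{ij}\ \longleftarrow\ y_{ij}-\frac{\kappa s}{\sqrt N}\,y_{ib}\,y_{aj}\qquad(i\ne a,\ j\ne b).\tag{1.2}$$
Then delete row $a$ and column $b$, and continue. The set of selected entries is $S_{\rm co}$.

Simultaneous blow-ups have probability zero. With $\kappa$ replaced by $0$, this procedure returns $S_{\rm gr}$.

**Theorem 1.6 (Recovery of the corrected selection).** *If $r\le N^{\bar\beta_p-\varepsilon}$, then SGD recovers $S_{\rm co}$ with probability tending to one.*

For even $p$, the set $S_{\rm co}$ is a full permutation. For odd $p$, the proof shows that it misses at most $(\log N)^2$ spikes with high probability.

**Remark 1.7.** We do not claim that $\bar\beta_p$ is optimal, and we prove nothing about larger ranks. For odd $p$, the exponent $1/4$ is optimal for a statement covering all SNRs of order one. Theorem 1.4 does not cover odd $p$ with equal SNRs, where the mean of the updates is the same for all entries.

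### 1.3. Related works

The rank-one analysis of online SGD is due to Ben Arous, Gheissari and Jagannath [5]. The greedy rule was proved for fixed $r$ in [2] for SGD and in [3] for gradient flow; see [4] for Langevin dynamics. The authors of [2, 3] observe that one recovery slightly moves the other correlations, and they bound this effect by $O(\log N/N)$. Formula (1.2) identifies it to leading order.

The closest result for growing rank is that of Ren, Nichani, Wu and Lee [10]. They prove a greedy rule for two-layer networks with an even activation, small initialization and no orthogonality constraint. When all $r$ directions have equal weight and are to be learned, their main theorem requires a dimension of order at least $r^{28}$. Yarotsky, Golikov and Gusev [12] obtain greedy matching from a tensor gradient flow in the limit of vanishing initialization. Zhou, Xu, Du and Fazel [13] treat interacting neurons at polylogarithmic rank, and [1] treats growing rank in the quadratic case. Jin [9] classifies the local maxima of the entrywise $\ell_4$ norm on the orthogonal group. To our knowledge, no earlier work locates the rank at which a greedy rule fails.

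We use three classical ideas: leave-one-out arguments, the description of a greedy matching as a stable matching in the sense of Gale and Shapley [7], and Erdős's solution of the Littlewood–Offord problem [6].

### 1.4. Overview

Section 2 outlines the proofs. Section 3 states three quantitative propositions and deduces the theorems from them. The propositions are proved in Sections 4, 5 and 6. Appendix A reduces SGD to a perturbed differential equation.

## 2. Outline of proofs

This section is informal and is not used later.

### 2.1. The effect of one elimination

Suppose that $a=m_{11}>0$ becomes macroscopic while the other correlations are of order $N^{-1/2}$. After a time change, the population dynamics are, to leading order,
$$a'=1-a^2,\qquad m_{i1}'=-a\,m_{i1},\qquad m_{1j}'=-\tfrac12a\,m_{1j},\qquad m_{ij}'=-\tfrac12m_{i1}m_{1j}.$$
Neither $p$ nor the SNRs appear. We get $a=\tanh u$. The first column decays like $(\cosh u)^{-1}$ and the first row like $(\cosh u)^{-1/2}$. Integrating the last equation gives (1.2).

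### 2.2. Accumulation and parity

Among $r$ eliminations, the closest contest is decided by a margin of about $1/r$. Each update (1.2) has size about $N^{-1/2}$.

For even $p$, the updates have symmetric signs and add up to $\sqrt{r/N}$. This equals $1/r$ at $r=N^{1/3}$.

For odd $p$, the drift $y^{p-1}$ is positive. Every entry acquires a positive mean, and the updates add up to $r/\sqrt N$. This equals $1/r$ at $r=N^{1/4}$. The resulting bias is larger for stronger spikes, so a weaker spike can capture an estimator that the greedy rule assigns to a stronger one.

### 2.3. Control of the errors

Two features complicate the proof. An entry that narrowly loses a contest is polynomially large when it is eliminated. Moreover, different eliminations may overlap in time. We show that large entries form a sparse graph in which two neighbors are never both very large. Their contributions can then be bounded crudely, and (1.2) has to be verified only for typical entries. Overlaps are handled by a weighted maximum principle.

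## 3. Main results in quantitative form

*Notations.* Set $q=p-2$, $L=\log N$, $H=L^{5p}$ and $w_{ij}=\lambda_i\lambda_j$. Let $\nu=1$ for odd $p$ and $\nu=1/2$ for even $p$. Then
$$1/q\le\nu,\qquad\beta_p=(2+2\nu)^{-1},\qquad\bar\beta_p=(2\nu+3/2)^{-1}.$$
Constants $c,C>0$ do not depend on $N$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le L^CB$. In particular, $A\gtrsim1$ means $A\ge L^{-C}$. An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. A *line* is a row or a column.

**Lemma 3.1.** *Let $r\le N^{2/5}$. W.h.p. there is an absolutely continuous path $Z(t)=(z_e(t))_{e\in[r]^2}$ with $Z(0)=\sqrt NV^\top X_0$, such that $Z(H)$ is entrywise within $N^{-10p}$ of $\sqrt NV^\top X_M$, and*
$$\dot Z=F-\frac1{2N}\big(ZZ^\top F+ZF^\top Z\big)+\xi,\qquad F_e=w_ez_e^{q+1},\qquad|\xi_e|\le N^{-10p}.\tag{3.1}$$
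*The law of $Z(0)$ is at total variation distance $o(1)$ from that of a matrix $(z_e^0)$ of i.i.d. standard Gaussians conditioned on $|z^0_e|\le10\sqrt L$.*

From now on the initial matrix is $(z^0_e)$.

### 3.1. Effective initial values

The flow of $\dot y=y^{q+1}$ is $\varphi_s(x)=x(1-qsx^q)^{-1/q}$. If the entry $e$ has value $y$ at time $t$, its *effective initial value* is $\zeta=\varphi_{-w_et}(y)$. We have
$$\frac{\partial\zeta}{\partial y}=J_e(\zeta,t):=(1-qw_et\zeta^q)_+^{1+1/q}=(1+qw_ety^q)^{-1-1/q}.$$
For $|\zeta|\le L$ and $t\le H$, the function $J_e$ and its first derivatives are $\tilde O(1)$. Also $J_e|y|^{q+1}=|\zeta|^{q+1}$, so $1\lesssim J_e\,(1+|y|)^{q+1}\lesssim1$. Two values $y,y'$ at the same time therefore satisfy
$$\big|(1+|y|)^{-q}-(1+|y'|)^{-q}\big|\lesssim|\zeta-\zeta'|,\qquad |y-y'|\lesssim|\zeta-\zeta'|\ \text{ if }|y|,|y'|\lesssim1.\tag{3.2}$$

The *clock* of $e$ is $T_e^0=(qw_e(z_e^0)^q)^{-1}$ if this is positive, and $\infty$ otherwise. Note that $T^0_e\ge cL^{-q/2}$. Let $\bar y_e(t)$ be $\varphi_{w_et}(z_e^0)$, frozen when its modulus reaches $L^2$. It is Lipschitz in $t$ with constant $\tilde O(1)$.

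### 3.2. Statements

Consider the process $y_e(t)$ of Definition 1.5, taken left-continuous. Its selected entries are the *pivots*. The $k$th pivot *fires* at time $T_k$ with sign $s_k$, for $k\le n=|S_{\rm co}|$. The updates (1.2) are *kicks*.

Let $\tau_e\le\infty$ be the time at which $e$ is removed. We say that $e$ is *alive* for $t\le\tau_e$. Let $\hat\zeta_e(t)$ be its effective initial value, which changes only at kicks. Let $\chi_k$ be the largest modulus of a non-pivot entry in the row of the $k$th pivot at time $T_k$, multiplied by the same quantity for its column.

An entry is *hot* at time $t$ if it is alive and $T^0_e\le(1+1/L)t$. Let $\Gamma_t$ be the set of entries that are hot at some time up to $t$, and let $\Gamma=\Gamma_H$. For a non-pivot $e$, put
$$B_e^0=1+\sup_{t\le\tau_e\wedge H}|y_e(t)|.$$

In the next statement we relabel rows and columns so that the $k$th pivot is $(k,k)$, and we put $T_k=\infty$ for $k>n$. Thus $\tau_{ij}=T_i\wedge T_j$.

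**Proposition 3.2 (Regularity).** *If $r\le N^{2/5}$, the following hold w.h.p.*

**(R1)** *We have $1\lesssim T_k\le H/2$ for $k\le n$, and $\sum_k\chi_k\lesssim r$. Entries that are never removed have infinite clocks. For $k\le n$ and $t<T_k$,*
$$\big|\,|y_{kk}(t)|-(qw_{kk}(T_k-t))^{-1/q}\big|\le1.$$

**(R2)** *The set $\Gamma$ contains the pivots and has $\tilde O(1)$ entries in each line. Moreover, $B^0_e\lesssim1$ for $e\notin\Gamma$.*

**(R3)** *Every non-pivot satisfies $(B_e^0)^q\lesssim r$. For distinct $i,j\le n$, we have $(B^0_{ij})^q\lesssim1+r|T_i-T_j|$. Two distinct non-pivots satisfy $(B^0_eB^0_{e'})^q\lesssim r$ if they share a line, or if they are $(i,k)$ and $(k,j)$ with $k\le n$ and $T_k\le T_i\vee T_j+L^{-p}$.*

**(R4)** *Every time interval of length $s$ contains $\tilde O(1+rs)$ of the $T_k$.*

**(R5)** $d:=\max_e\sup_{t\le\tau_e\wedge H}|\hat\zeta_e(t)-z^0_e|\lesssim r^\nu/\sqrt N$.

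**(R6)** *If $p$ is even, then for all $i\ne k$, $t'\le T_i\wedge T_k$ and $t\le H$,*
$$\Big|\sum_{l:\,T_l\ge t'}\bar y_{il}(t)\bar y_{kl}(t)\Big|+\Big|\sum_{l:\,T_l\ge t'}\bar y_{il}(t)w_{kl}\bar y_{kl}(t)^{q+1}\Big|\lesssim\sqrt r.$$

**Proposition 3.3 (Tracking).** *Let $r\le N^{\bar\beta_p-\varepsilon}$ and assume (R1)–(R6). For large $N$, every solution of (3.1) started at $(z^0_e)$ satisfies $|z_e(H)|/\sqrt N\ge1-N^{-3/14}$ for $e\in S_{\rm co}$, and $|z_e(H)|/\sqrt N\le N^{-3/14}$ otherwise.*

**Proposition 3.4 (Comparison of the selections).** *Under the hypotheses of Theorem 1.3, $S_{\rm co}=S_{\rm gr}$ w.h.p. Under those of Theorem 1.4, $S_{\rm co}\ne S_{\rm gr}$ w.h.p.*

*Proof of Theorems 1.3, 1.4 and 1.6.* The events in Propositions 3.2 and 3.4 depend only on the initial matrix. By Lemma 3.1, they also hold w.h.p. for $\sqrt NV^\top X_0$. Proposition 3.3, applied to the path in that lemma, gives Theorem 1.6. Proposition 3.4 then gives the other two theorems. ∎

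## 4. Estimates for the corrected process

### 4.1. Preliminary results

The kick received by an entry depends only on the row and column being removed. This has two consequences.

*Deletion.* Delete some lines from the initial matrix and run the process on what remains. This reduced process is independent of the deleted entries. It agrees with the full process until the latter selects a pivot in a deleted line.

*Conditional independence.* Fix the positions, signs and times of the first $k$ pivots, and the initial values of the entries removed in the first $k-1$ steps. These data determine all kicks before $T_k$. They constrain each other entry separately, by requiring that it does not blow up by time $T_k$. The other entries are therefore conditionally independent. The same holds at a deterministic time, given the initial values of all entries removed before it.

Call $t\le H$ *calm* if $\sum_{T_k<t}\chi_k\le N^{0.45}$. A kick of size $x$ at time $T_k$ moves $\hat\zeta_e$ along the vector field $J_e(\cdot,T_k)$ for time $x$. At a calm time, with the kicks fixed, every alive entry thus satisfies
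$$|\hat\zeta_e(t)-z_e^0|\lesssim N^{-0.05},\qquad\partial\hat\zeta_e(t)/\partial z_e^0=1+o(1).\tag{4.1}$$
Hence the following hold at calm times.

- An alive entry has $t\le(1+o(1/L))T_e^0$.
- A pivot fires at time $(1+o(1/L))T^0_e$. It is hot for at least $L^{-p}$ units of time before firing.
- An alive entry that is not hot has $|y_e|\lesssim1$, and its path $\bar y_e$ is not yet frozen.

**Lemma 4.1.** *There is a deterministic $D\lesssim1$ such that w.o.p., for every calm $t$, each line contains at most $D$ entries of $\Gamma_t$.*

*Proof.* Let $t_m=(1+1/L)^m$ for $m\in\mathbb Z$. Only $\tilde O(1)$ values of $m$ are relevant. Fix a line and delete it. Let $\mathcal E_m$ be the set of its entries whose other line is still present at time $t_m$ in the reduced process. Let $U$ count the entries of $\mathcal E_m$ with clock in $(t_{m+1},t_{m+2}]$, and let $U'$ count those with clock in $(t_{m-2},t_{m-1}]$.

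Given $\mathcal E_m$, each count is a sum of independent Bernoulli variables. The two ranges of $z_e^0$ differ by a dilation of ratio $1+O(1/L)$. This changes the Gaussian density by a bounded factor on $[-9\sqrt L,9\sqrt L]$, and the mass outside that interval is at most $N^{-30}$. The conditional means therefore satisfy $\mathbb EU\le C\,\mathbb EU'+1$. By Chernoff's bound, w.o.p. either $U'\ge1$ or $U\le CL^2$.

Suppose that an entry of the line first becomes hot at a calm time in $(t_m,t_{m+1}]$. Then it is counted by $U$. The line is present at time $t_m$, so $U'=0$ by (4.1). Summing over $m$ proves the lemma. ∎

Let $\mathcal H_k$ be generated by the data used above for conditional independence, together with the set of entries that are hot at time $T_k$. Let $\mathcal A_k$ be the event that $T_k$ is calm and that $\Gamma_{T_k}$ has at most $D$ entries in each line. Then $\mathcal A_k\in\mathcal H_k$ and $\mathcal A_{k+1}\subset\mathcal A_k$.

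**Lemma 4.2.** *On $\mathcal A_k$, conditionally on $\mathcal H_k$, the hot entries other than the $k$th pivot are independent and satisfy*
$$\mathbb P\big(|y_e(T_k)|>x\mid\mathcal H_k\big)\lesssim x^{-q}\qquad(x\ge1).$$

*Proof.* Revealing which entries are hot adds one constraint on each entry, so independence is preserved. We may assume that $x\ge L^C$.

The initial values for which $e$ is alive and $|y_e(T_k)|>x$ have Lebesgue measure $\tilde O(x^{-q})$, by the bound on $J_e$ and (4.1). Compare them with the values for which $T^0_e/T_k\in[1+1/(2L),1+1/L]$. The latter have measure $\gtrsim1$ and lie closer to the origin, where the density is larger. They also make $e$ alive and hot. The bound follows. ∎

### 4.2. Proof of Proposition 3.2

*Moments.* For $e$ as in Lemma 4.2, put $X_{e,k}=\mathbf 1_{\mathcal A_k}(|y_e(T_k)|^q\wedge N)$. Then $\mathbb E[X_{e,k}\mid\mathcal H_k]\lesssim1$. If $e$ is removed at step $k$, write $X_e=X_{e,k}$. Each of the following sums has expectation $\tilde O(r)$.

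1. The sum of all $X_e$. Each step removes at most $2D$ hot entries.
2. The sum of $X_eX_{f,k}$, where $e$ is removed at step $k$ and $f\ne e$ shares a line with it. There are $O(D^2)$ such pairs at each step, and the two factors are conditionally independent.
3. The sum of $X_eX_{e'}$ over distinct entries such that $e'$ is removed at some step $k$, the entry $e$ is removed no later, and they share a line or both share a line with one entry of $\Gamma_{T_k}$. To bound it, first integrate $X_{e'}$ given $\mathcal H_k$ and $X_e$. Each $e$ has $O(D^2)$ partners, so what remains is controlled by the first sum.

By Markov's inequality, w.h.p. all three sums are $\tilde O(r)$. In particular, the truncation at $N$ has no effect in any of their nonzero terms with $X_e\ge1$. The first and third sums give $\sum_k\mathbf 1_{\mathcal A_k}\chi_k\lesssim r$. Since $r\le N^{2/5}$, induction on $k$ and Lemma 4.1 show that $H$ is calm. This proves (R2), once we know that all pivots fire before $H$.

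*The last pivots.* Every entry alive at time $1$ has clock at least $1/2$. The probability that some $m\times m$ submatrix has all its clocks at least $1/2$ is at most $r^{2m}(1-c)^{m^2}$. Hence w.h.p. at most $L^2$ rows remain at time $1$.

Given a calm past, each remaining entry is a Gaussian conditioned on an interval containing $[-c,c]$. So w.h.p. all of them have $|z^0_e|\ge L^{-5}$. Those with finite clocks are removed before $H/2$. The others exist only for odd $p$, and they stay negative by (4.1).

The backward free flow is a contraction on the half-line containing a pivot, and the kicks add up to $o(1)$. This gives the formula for $y_{kk}$ and completes (R1).

*Large entries.* Between kicks, $|y_e|$ increases, unless $p$ is odd and $y_e<0$. Hence $B_e^0\lesssim1+|y_e(\tau_e)|$ for every removed non-pivot. The first sum gives the first bound in (R3). The third sum gives the last bound, because the connecting pivot $(k,k)$ is hot at time $\tau_e\vee\tau_{e'}$.

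For the middle bound, we may assume that the entry lies in $\Gamma$ and that $0<T_j-T_i\le L^{-p}$. The pivot $(j,j)$ is then hot at time $T_i$, with $|y_{jj}(T_i)|^q\gtrsim(T_j-T_i)^{-1}$. The second sum gives the bound for both $B^0_{ij}$ and $B^0_{ji}$.

By Lemma 4.2 and Chernoff's bound, w.o.p. on $\mathcal A_k$ only $\tilde O(1)$ hot entries have $|y_e(T_k)|^q\ge r$. Every pivot firing in $(T_k,T_k+L^{-p}/r]$ is such an entry. This proves (R4).

*Cancellations.* The jump of $\hat\zeta_{ij}$ at $T_k$ is $\tilde O(|y_{ik}y_{kj}|/\sqrt N)$. This gives (R5) for odd $p$. If neither $(i,k)$ nor $(k,j)$ is hot, then by (3.2) the jump equals
$$-\frac{\kappa}{\sqrt N}\Big(s_kJ_{ij}(z^0_{ij},T_k)\,\bar y_{ik}(T_k)\,\bar y_{kj}(T_k)+\tilde O(d)\Big).\tag{4.2}$$

Let $p$ be even. Fix an entry in the original labelling and delete its two lines. Condition on its initial value and on the reduced process. The main terms in (4.2), formed with the pivots of the reduced process, are then independent and symmetric. By Hoeffding's inequality, w.o.p. all their partial sums are $\tilde O(\sqrt{r/N})$. Only $\tilde O(1)$ steps involve a hot entry, and each contributes $\tilde O(\sqrt{r/N})$ by (R3). Thus $d\lesssim(\sqrt r+rd)/\sqrt N$, which gives (R5).

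For (R6), delete two rows. The set of remaining columns in the reduced process takes at most $r+1$ values, and it is independent of these rows. For each value and each $t$, the summands are independent, symmetric and $\tilde O(1)$. Hoeffding's inequality and a grid of times of mesh $1/N$ finish the proof. ∎

## 5. Proof of recovery of the corrected selection

We prove Proposition 3.3. The argument is deterministic. We relabel as in Proposition 3.2, and use only that $1\le w_e\le\bar\lambda^2$. For even $p$, we also change the signs of columns so that every $s_k=1$. This preserves the form of (3.1), the corrected process and (R1)–(R6).

### 5.1. Parameters and induction hypotheses

Put
$$\theta=N^{-\varepsilon/100},\quad\rho=r^{\nu/2-1},\quad\omega=\theta^{1/2}\rho,\quad Q=\frac{r^\nu}{\theta^2},\quad\alpha=\frac Q{\sqrt N},\quad\Pi=\frac{r^{2\nu+1/2}}{\theta^6}.$$
The assumption on $r$ gives $r^{2\nu+3/2}\le\theta^{100}N$ and $\alpha\le N^{-3/14}$. It follows that
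$$\frac{r^{1+\nu/2}}{\sqrt N}\le\theta^{50},\quad\alpha\le\theta^{40}\rho,\quad\frac\Pi N\le\theta^{40}\min\Big(\alpha,\frac1r\Big),\quad Q^{-q}\le\frac{\theta^2}r,\quad r\le Q^2\le\Pi.\tag{5.1}$$
By (R4), an interval of length $O(\omega)$ contains $\tilde O(r^{\nu/2})$ firing times.

Distinct indices $i,j\le n$ are *close* if $|T_i-T_j|\le\omega$. For a non-pivot, put $B_{ij}=B^0_{ij}\vee B^0_{ji}$ if $i,j$ are close, and $B_{ij}=B^0_{ij}$ otherwise. For a pivot, put $B_{kk}=Q$.

Call $(i,j)$ *heavy* if $(i,j)$ or $(j,i)$ lies in $\Gamma$, and *light* otherwise. Each line has $\tilde O(1)$ heavy entries, and light entries have $B_e\lesssim1$. For non-pivots, (R3) gives
$$B_e^q\lesssim r,\qquad B_{ij}^q\lesssim\sqrt r\ \text{ if $i,j$ are close.}\tag{5.2}$$
It also gives
$$(B_eB_{e'})^q\lesssim r\tag{5.3}$$
for distinct non-pivots that share a line, or that are $(i,k),(k,j)$ with $k\le n$ and $T_k\le T_i\vee T_j+\omega$. Indeed, transposing an entry with close indices in such a pair gives another such pair. The only exception is the pair $(i,k),(k,i)$ with $i,k$ close, which is covered by (5.2).

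Define the tolerances
$$\eta_e=\theta\min(\rho,B_e^{-q})\ \text{ for non-pivots},\qquad\eta_{kk}=\theta\rho\wedge\min_{l>k}(\eta_{kl}\wedge\eta_{lk})\ \text{ for pivots}.$$
They satisfy $\theta/r\lesssim\eta_e\le\theta\rho$.

Now consider a solution of (3.1). For $k\le n$, let $\sigma_k$ be the first time at which $z_{kk}=Q$. For $k>n$, let $\sigma_k=\infty$. Before $\sigma_k$, the index $k$ is *waiting* and we set $a_k=\phi_k=0$. From $\sigma_k$ on, set
$$a_k=z_{kk}/\sqrt N,\qquad\phi_k=w_{kk}N^{q/2}a_k^{q+1},\qquad u_k(t)=\int_{\sigma_k}^t\phi_k.$$
The index is *active* on an interval $I_k$ that starts at $\sigma_k$ and ends as soon as $u_k=L^2$ or $t=\sigma_k+LQ^{-q}$. Afterwards it is *finished*. An entry is *open* while both its indices are waiting, and $\zeta_e$ denotes the effective initial value of $z_e$.

Let $A=\operatorname{diag}(a_k)$ and $\Phi=\operatorname{diag}(\phi_k)$. Write $Z=\sqrt NA+O$ and $F=\sqrt N\Phi+G$, and denote the entries of $O,G$ by $o_e,g_e$. Expanding (3.1) gives
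$$\dot Z=\sqrt N(I-A^2)\Phi-OA\Phi-\tfrac12A\Phi O-\tfrac12AO^\top\Phi-\frac{OO^\top\Phi}{2\sqrt N}+\mathcal R,\tag{5.4}$$
where
$$\mathcal R=G-\tfrac12(A^2G+AG^\top A)-\frac{O\Phi O+\mathcal K}{2\sqrt N}-\frac{\mathcal C}{2N}+\xi,$$
$$\mathcal K=AO^\top G+OAG+AG^\top O+OG^\top A,\qquad\mathcal C=OO^\top G+OG^\top O.$$

Let $t_*$ be the supremum of the times $t\le H$ up to which the following hold.

**(B1)** Open entries satisfy $|\zeta_e(t)-\hat\zeta_e(t\wedge\tau_e)|\le\eta_e$.

**(B2)** Non-pivots satisfy $|z_e|\le LB_e$, and pivots satisfy $\int_0^t|g_{kk}|\le3Q$.

**(B3)** If $k$ is not waiting, then $\alpha/2\le a_k\le2$. If $k$ is finished, then $a_k\ge1/2$ and the other entries of row and column $k$ have modulus at most $N^{-5p}$.

We shall strictly improve these bounds up to $t_*$. In (B1), we obtain the error $o(\eta_e)$ and show that the jumps of $\hat\zeta_e$ are $o(\eta_e)$. Continuity then gives $t_*=H$.

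All times below are at most $t_*$. Terms containing an entry of $O$ or $G$ from a finished line contribute $O(N^{-3p})$ in total, as does $\xi$. We omit them except when improving (B3).

### 5.2. Consequences of the hypotheses

By (B1), (R1) and (3.2), we have $z_{kk}<Q$ until time $T_k-L^C\eta_{kk}$. If $k$ is still waiting at a time $t>T_k$, then
$$(qw_{kk}T_k)^{-1/q}-\eta_{kk}\le\zeta_{kk}(t)<(qw_{kk}t)^{-1/q},$$
so $t-T_k\lesssim\eta_{kk}$. Since also $|I_k|\lesssim Q^{-q}$, the index $k$ passes from waiting to finished within
$$[T_k-L^C\eta_{kk},\,T_k+L^C\eta_{kk}]\subset[T_k-\omega/4,\,T_k+\omega/4].\tag{5.5}$$

A non-pivot $e$ is thus open at most until $\tau_e+\tilde O(\eta_e)$. Continue $y_e$ after $\tau_e$ by the free flow. Since $\eta_eB_e^q\le\theta$, (3.2) gives $|y_e|\le2B_e$ and $|z_e|\le2(1+|y_e|)\le6B_e$ while $e$ is open. With (R5), it also gives
$$z_e(t)=\bar y_e(t)+\tilde O(\theta\rho)\qquad\text{for light open entries.}\tag{5.6}$$

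Define the *size* of an entry to be $\sup|o_e|+\int|g_e|$. Then
$$\text{every entry }e\text{ has size }\tilde O(B_e).\tag{5.7}$$
For pivots this follows from (B2), since waiting pivots lie in $(0,Q)$. For a non-pivot, $\int|y_e|^{q+1}\lesssim B_e$, because $y_e$ (for odd $p$) or $|y_e|$ (for even $p$) increases between kicks. This covers the open period. The following active interval contributes $\tilde O(B_e^{q+1}Q^{-q})$.

We need one refinement. If $T_i>T_k+\omega$, then
$$\big(\text{size of }(i,i)\text{ up to time }T_k+\omega/4\big)\cdot(B_{ik}+B_{ki})\lesssim Q.\tag{5.8}$$
Indeed, the first factor is $\tilde O(1+(T_i-T_k)^{-1/q})$ by (R1) and (3.2). By (R3), the $q$th power of the product is $\tilde O(r+1/\omega)$.

### 5.3. The cubic terms

**Lemma 5.1.** *Over any active interval, and over the period when $e$ is open,*
$$\int|\mathcal C_e|\lesssim Q^2B_e+\Pi.$$
*Over the latter period, also $\int J_e(\zeta_e,t)\,|\mathcal C_e|\lesssim\Pi$.*

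*Proof.* For $e=(i,j)$ we have $\mathcal C_e=\sum_{k,l}o_{il}(o_{kl}g_{kj}+g_{kl}o_{kj})$. The terms with $k=i$ or $l=j$ are bounded in total by
$$|g_e|\sum_lo_{il}^2+2|o_e|\Big(\sum_l|o_{il}g_{il}|+\sum_k|o_{kj}g_{kj}|\Big).$$
By (5.7), this has integral $\tilde O(Q^2B_e)$. After multiplication by $J_e$, it has integral $\tilde O(Q^2)$.

Every other term involves three distinct entries $(i,l),(k,l),(k,j)$. Its integral is at most twice the product of their sizes.

*Exactly one heavy entry.* There are $\tilde O(r)$ such terms. They contribute $\tilde O(rQ)$, and $rQ\le\Pi$.

*At least two heavy entries.* There are $\tilde O(1)$ such terms. For even $p$, each contributes $\tilde O(Q^3)$, and $Q^3=\Pi$. For odd $p$ we have $Q^2\sqrt r\le\Pi$, and there are three cases.

- Two consecutive entries are non-pivots. Then (5.3) gives $\tilde O(rQ)$.
- The entries are $(i,k),(k,k),(k,j)$. If $T_k\le T_i\vee T_j+\omega$, then (5.3) applies again. Otherwise $i$ is finished after $T_i+\omega/4$, and (5.8) gives $\tilde O(Q^2)$.
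- The entries are $(i,i),(j,i),(j,j)$. If $i,j$ are close, then (5.2) gives $\tilde O(Q^2\sqrt r)$. Otherwise (5.8) gives $\tilde O(Q^2)$.

*No heavy entry.* These terms add up to $\tilde O(r^2)$ at each time. This suffices for odd $p$. It also suffices on active intervals, whose length is $\tilde O(1/r)$.

It remains to treat even $p$ and open $e$. Let $\sum'$ denote a sum restricted to light entries. For distinct waiting $i,k$, we claim that
$$\Big|{\sum_l}'o_{il}o_{kl}\Big|+\Big|{\sum_l}'o_{il}g_{kl}\Big|\lesssim\sqrt r.\tag{5.9}$$
Apply (R6) with $t'=t-\omega$. Indices with $T_l<t'$ are finished, and all but $\tilde O(r^{1/4})$ of the others are waiting. For the waiting ones, (5.6) replaces $z$ by $\bar y$ at a total cost of $\tilde O(r\rho)=\tilde O(r^{1/4})$. This proves (5.9).

Sum (5.9) over waiting $k$, and use the bound $\tilde O(r)$ for each of the $\tilde O(r^{1/4})$ active $k$. The total is $\tilde O(r^{3/2})$, and $r^{3/2}\le\Pi$. ∎

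### 5.4. The elimination of a row and a column

**Lemma 5.2.** *Let $i\ne j$, and let $m\in\{i,j\}$ be the first of the two to become active. Then*
$$\int_{I_m}|\mathcal R_{ij}|\lesssim B_{ij}^{q+1}Q^{-q}+\alpha B_{ij},\qquad|(OO^\top)_{ij}|\lesssim\Big|{\sum_l}'o_{il}o_{jl}\Big|+QB_{ij}\quad\text{on }I_m.$$

*Proof.* On $I_m$, the product $a_ia_j$ vanishes unless $i,j$ are close, in which case $B_{ji}=B_{ij}$. The terms $G$, $A^2G$ and $AG^\top A$ therefore contribute $\tilde O(B_{ij}^{q+1}Q^{-q})$.

In $O\Phi O$, only the $\tilde O(r^{\nu/2})$ indices that are active during $I_m$ matter. Since $\int_{I_k}\phi_k\le L^2$, (5.3) bounds their total contribution by $\tilde O(r^\nu)$.

In $\mathcal K_{ij}$, the products of two light entries contribute $\tilde O(rQ^{-q})$. In both $\mathcal K_{ij}$ and $(OO^\top)_{ij}$, only $\tilde O(1)$ other products occur. A product of two non-pivots contributes $\tilde O(r^\nu)$ by (5.3). Any remaining product pairs $(i,j)$ or $(j,i)$ with the waiting pivot of the other index. It contributes $\tilde O(QB_{ij})$ if $i,j$ are close, and $\tilde O(Q)$ by (5.8) if they are not.

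Finally, Lemma 5.1 and (5.1) control $\mathcal C$. ∎

*The non-pivot entries.* The linear part of (5.4) is
$$\dot z_{ij}=-(a_j\phi_j+\tfrac12a_i\phi_i)z_{ij}-\tfrac12a_i\phi_jz_{ji}.$$
In the variables $w_{ii}^{1/p}z_{ij}$, the coupling coefficient becomes $\frac12(a_i\phi_i)^{1/p}(a_j\phi_j)^{1-1/p}$. By Young's inequality, this is at most $\frac16a_i\phi_i+\frac12a_j\phi_j$. Under the linear part, the quantity
$$\mathcal V_{ij}=\max\big(w_{ii}^{1/p}|z_{ij}|,\,w_{jj}^{1/p}|z_{ji}|\big)$$
therefore decays at rate at least $\frac13(a_i\phi_i+a_j\phi_j)$.

By Lemma 5.2 and the trivial bound $\sum'\lesssim r$, the remaining terms have integral $o(B_{ij})$ over $I_m$. If $i,j$ are close, we use $\mathcal V_{ij}$. If they are not, the coupling vanishes on $I_m$. In both cases, $|z_{ij}|\le CB_{ij}$ on $I_m$.

*The pivot.* By (5.4), (5.7) and Lemma 5.1, on $I_k$ we have $\dot a_k=(1-a_k^2)\phi_k$ up to a remainder whose absolute integral is
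$$\tilde O\big(Q^2/N+(Q^3+\Pi)/N^{3/2}\big)=o(\alpha).$$
The equation $a'=1-a^2$ is contracting on $[0,\infty)$. Hence
$$|a_k-\tanh(u_k+\operatorname{artanh}\alpha)|\le\alpha/4.\tag{5.10}$$
This bound persists after $I_k$, when the remainder is negligible. It gives $a_k\ge c\min(1,u_k+\alpha)$. Integrating $dt=du_k/\phi_k$ shows that $u_k$ reaches $L^2$ within time
$$CN^{-q/2}(\alpha^{-q}+L^2)\le C'Q^{-q}.$$
So $I_k$ ends with $u_k=L^2$, and $|a_k-1|\le\alpha$ from then on.

*Decay of the row and column.* Once $u_k\ge1$, we have $a_k\ge1/2$ and $\phi_k\ge cN^{q/2}$. Let $\mathcal D_k=\max_{l\ne k}\mathcal V_{kl}$. Apart from $\xi$, every term in the equations for $z_{kl}$ and $z_{lk}$ contains an entry of $O$ or $G$ from row or column $k$.

The absolute line sums of $O$ are $\tilde O(r+Q)=o(\sqrt N)$. Moreover, $|g_e|\le CQ^q|o_e|$ and $\phi_l\le CN^{q/2}$. The terms outside the linear part are therefore $o(\phi_k\mathcal D_k)+O(N^{-10p})$. Almost everywhere,
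$$\dot{\mathcal D}_k\le-\tfrac17\phi_k\mathcal D_k+CN^{-10p}.$$
Thus $\mathcal D_k\le CN^{-10p}$ from the end of $I_k$ on. We have now improved (B3) and the first part of (B2).

### 5.5. Identification of the kicks

Let $k$ be active and put $E_k(t)=\exp(-\int_{\sigma_k}^ta_k\phi_k)$. By (5.10), $E_k=(1+\tilde O(\alpha))/\cosh u_k$.

Let $j$ be waiting and $(k,j)$ light. Then $\phi_j=0$, so (5.4)–(5.6) and Lemma 5.2 give
$$z_{kj}(t)=E_k(t)^{1/2}\,\bar y_{kj}(T_k)+\tilde O(\theta\rho).\tag{5.11}$$

Next, let $i$ be waiting and $(i,k)$ light. Then $|\sum_l'o_{il}o_{kl}|\lesssim Q$. This is trivial for odd $p$. For even $p$, the proof of (5.9) applies, since (5.11) only multiplies row $k$ by a common factor. Lemma 5.2 now gives
$$z_{ik}(t)=E_k(t)\,\bar y_{ik}(T_k)+\tilde O(\theta\rho).$$

Suppose that $e=(i,j)$ is open throughout $I_k$. On this interval, $J_e(\zeta_e(t),t)=J_e(z_e^0,T_k)+\tilde O(\theta\rho)$. By the definition of $\kappa$,
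$$\frac12\int_{I_k}J_e(\zeta_e,t)\,o_{ik}\phi_ko_{kj}\,dt=\kappa\,J_e(z^0_e,T_k)\,\bar y_{ik}(T_k)\bar y_{kj}(T_k)+\tilde O(\theta\rho).\tag{5.12}$$
This has the same main term as (4.2).

### 5.6. End of the induction

For an open entry $e=(i,j)$, equation (5.4) gives
$$\dot\zeta_e=-J_e(\zeta_e,t)\Big(\frac1{2\sqrt N}\sum_ko_{ik}(\phi_ko_{kj}+a_kg_{kj})+\frac{\mathcal C_e}{2N}-\xi_e\Big).$$
The cubic term contributes $\tilde O(\Pi/N)=o(\eta_e)$.

We compare the contribution of each $k\notin\{i,j\}$ up to time $t$ with the corresponding jump of $\hat\zeta_e$. By (5.5), only indices with $T_k\le t+\omega/4\le\tau_e+\omega/2$ contribute to either process. They fall into three groups.

1. *Both $(i,k)$ and $(k,j)$ are light, and $T_k<t-\omega$.* Both contributions are complete. By (4.2) and (5.12), they differ by $\tilde O(\theta\rho/\sqrt N)$. This includes the term $a_kg_{kj}$, since $|I_k|\lesssim Q^{-q}$. The total difference is $\tilde O(r\theta\rho/\sqrt N)=o(\eta_e)$.

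2. *Both are light, and $|T_k-t|\le\omega$.* These indices contribute $\tilde O(r^{\nu/2}/\sqrt N)=o(\eta_e)$ to either process.

3. *One of the two is heavy.* There are $\tilde O(1)$ such indices. Each contributes $\tilde O(B_{ik}B_{kj}/\sqrt N)$ to either process. By (5.3) and (5.1), this is $\tilde O(\theta^{40}\rho)$.

For the third group, we must also meet the other constraint in the definition of $\eta_e$. Let $e'=e$ if $e$ is not a pivot. Otherwise let $e'$ be any non-pivot removed together with $e$.

The three numbers $B_{e'}^q$, $B_{ik}^q$ and $B_{kj}^q$ have pairwise products $\tilde O(r)$. This follows from (5.3) if the entries are distinct. If $e'$ is one of the other two, then $i=j<k$, so $i,k$ are close and (5.2) applies. Consequently $B_{e'}^qB_{ik}B_{kj}$ is $\tilde O(r^{3/2})$ for every $q$, and it is $\tilde O(r)$ for $q\ge2$. By (5.1),
$$B_{ik}B_{kj}/\sqrt N\lesssim\theta^{50}B_{e'}^{-q}.$$
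So the third group also contributes $o(\eta_e)$. The same bounds apply to each single jump of $\hat\zeta_e$. This improves (B1).

Finally, a waiting pivot is positive. Integrating its equation gives
$$\int|g_{kk}|\le Q+\tilde O\big(Q^2/\sqrt N+(Q^3+\Pi)/N\big)\le2Q.$$
This improves the second part of (B2), and hence $t_*=H$.

By (R1) and (5.5), every $k\le n$ is finished at time $H$. Thus $z_{kk}(H)\ge(1-\alpha)\sqrt N$, while every non-pivot has modulus at most $Q=\alpha\sqrt N$. Proposition 3.3 follows. ∎

## 6. Comparison with the greedy selection

We prove Proposition 3.4. Write $\bar d=r^\nu/\sqrt N$.

### 6.1. Below the threshold

Assume (R1)–(R6). The score of $e$ is proportional to $w_e(z_e^0)^q$. By (R5), this is within $\tilde O(\bar d)$ of
$$w_e\hat\zeta_e(t)^q=\frac1{qt}-\frac1{qt\,(1+qw_ety_e(t)^q)}.$$
At $t=T_k$, the right side equals $1/(qT_k)$ for the $k$th pivot. By (R3), it is smaller by an amount $\gtrsim1/r$ for each entry removed with that pivot.

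If $r\le N^{\beta_p-\varepsilon}$, then $r\bar d\le N^{-\varepsilon}$. So each pivot has a positive score, larger than the score of every entry removed with it. Entries that are never removed have nonpositive scores.

Thus every non-pivot of positive score shares a line with a pivot of larger score. The entry of largest positive score must therefore be a pivot. Deleting its two lines preserves this property, so induction gives $S_{\rm gr}=S_{\rm co}$.

### 6.2. Above the threshold

We return to the original labels. Now $r\bar d\ge N^{\varepsilon}$. Fix $\gamma>0$, small in terms of $\varepsilon$.

*Near ties.* Let $x\asymp\sqrt L$ be the point at which the standard Gaussian tail equals $r^{-1-\gamma}$. Put $t_1=(q\Lambda(0)^2x^q)^{-1}$. Call an entry *early* if $T_e^0\le(1+3/L)t_1$. Each entry is early with probability $O(r^{-1-\gamma})$. Every entry that is hot before time $(1+1/L)t_1$ is early.

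For $i,j\le r/L$, we have $w_{ij}=\Lambda(0)^2(1+O(1/L))$. Hence $T^0_{ij}$ has density of order $r^{-1-\gamma}L/t_1$ on $[(1-4/L)t_1,(1+4/L)t_1]$.

Put $\mu=r^{-1+3\gamma}\le\bar d$. A *duel* is a pair $e=(i,j)$, $e'=(i',j)$ such that
$$j\le\frac rL,\qquad i'\le\frac r{3L},\qquad\frac{2r}{3L}\le i\le\frac rL,\qquad0<T^0_e-T^0_{e'}\le\mu,$$
and no other entry in these three lines is early. Its *time* is $T^0_{e'}$. We only consider duels with time in $[(1-1/L)t_1,t_1]$. The entry $e'$ has the largest score in its row and column, so $e'\in S_{\rm gr}$.

Any fixed subinterval of $[(1-1/L)t_1,t_1]$ of length $ct_1/L$ contains the time of a duel w.h.p. To see this, count the columns that contain such a pair and no other early entry, ignoring the condition on the rows. This count is a sum of independent indicators, with mean $\gtrsim r^{1-2\gamma}\mu=r^\gamma$. Given such a column, the two rows contain another early entry with probability $O(r^{-\gamma})$. Chebyshev's and Markov's inequalities give the claim.

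By the same argument, w.h.p. there are $\gtrsim r^{1-\gamma}$ entries with clock at most $(1-3/L)t_1$ that share no line with another early entry. On the event of Proposition 3.2 they are all pivots. Thus w.h.p.
$$\#\{k:T_k\le(1-2/L)t_1\}\gtrsim r^{1-\gamma}.\tag{6.1}$$

*The outcome of a duel.* Consider a duel with time $t_0$. By (R5), one of its two entries fires at a time $\tau=t_0+\tilde O(\bar d)$. Choose $C$ so large that $\tau>t^-:=t_0-L^C\bar d$. Let $(i_k,j_k)$, $T_k$ and $s_k$ describe the pivots of the process with the three lines of the duel deleted. Define
$$\Sigma_e=\sum_{T_k<t^-}\Big(1-\frac{T_k}{t_0}\Big)^{1+1/q}s_k\,\bar y_{ij_k}(T_k)\,\bar y_{i_kj}(T_k),$$
and define $\Sigma_{e'}$ with $i'$ in place of $i$.

Formula (4.2) applies to every kick received by $e$ or $e'$. For kicks from time $t^-$ on, the factor $J$ is $\tilde O(\bar d)$. For earlier kicks, replacing $T^0_e$ by $t_0$ changes $J$ by $\tilde O(\mu)$. Hence
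$$\hat\zeta_f(\tau)=z_f^0-\frac\kappa{\sqrt N}\big(\Sigma_f+\tilde O(r\bar d)\big),\qquad f\in\{e,e'\}.$$
The entry that fires is the one with the larger value of $w_f^{1/q}|\hat\zeta_f(\tau)|$. Put
$$\Xi=\operatorname{sgn}(z^0_{e'})\,w_{e'}^{1/q}\,\Sigma_{e'}-\operatorname{sgn}(z^0_e)\,w_e^{1/q}\,\Sigma_e.$$
Then
$$w_e^{1/q}|\hat\zeta_e(\tau)|-w_{e'}^{1/q}|\hat\zeta_{e'}(\tau)|=\frac{\kappa\,\Xi}{\sqrt N}+\tilde O\Big(\mu+\frac{r\bar d}{\sqrt N}\Big).$$
For small $\gamma$, the error is $o(r^{-6\gamma}\bar d)$. It therefore suffices to find a duel with
$$\Xi\ge r^{\nu-6\gamma}.\tag{6.2}$$
In such a duel $e$ fires, so $e'\in S_{\rm gr}\setminus S_{\rm co}$.

*Odd $p$.* All pivots and both entries of the duel are positive. Write $\mathbb E\,\bar y_f(t)=\psi(w_ft)$. Every free trajectory increases, so $\psi$ is nondecreasing. By symmetry, $\psi(0)=0$. The initial values in $[1,2]$ then give $\psi(s)\ge c\min(s,1)$.

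Fix a triple $(i,i',j)$. Condition on $z^0_{i'j}$ and on the matrix without the three lines. The terms of $\Sigma_e$ are then independent and $\tilde O(1)$. By Hoeffding's inequality, w.o.p. and simultaneously for all triples with $T^0_{i'j}\le t_1$,
$$\Sigma_e=\sum_{T_k<t^-}\Big(1-\frac{T_k}{t_0}\Big)^{1+1/q}\psi(\lambda_i\lambda_{j_k}T_k)\,\psi(\lambda_{i_k}\lambda_jT_k)+\tilde O(\sqrt r),$$
and likewise for $e'$.

For a duel, this sum is $\gtrsim r^{1-\gamma}$ by (6.1). The sum for $e'$ is at least as large, because $\lambda_{i'}\ge\lambda_i$. Since $\Lambda'(0)<0$, we also have $w_{e'}^{1/q}-w_e^{1/q}\ge c/L$. Hence $\Xi\gtrsim r^{1-\gamma}$, and (6.2) holds.

*Even $p$.* Fix an integer $m$. Take $m$ subintervals of $[(1-1/L)t_1,t_1]$ whose lengths and mutual distances are of order $t_1/L$. Choose one duel in each, as a function of the moduli $|z^0_f|$, and number them in order of time. Their lines are disjoint.

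Condition on all the moduli, so that the signs are independent and uniform. W.o.p. each line has only $O(r^{1-2\gamma})$ entries of modulus below $r^{-2\gamma}$.

For the $h$th duel, compute $\Xi_h$ from the process in which the lines of duels $h,\dots,m$ are all deleted. On the event of Proposition 3.2, this equals the earlier $\Xi$, because no later duel has fired by then.

Now condition on all signs except those in row $i$ outside column $j$. Then $\Xi_h$ is a constant plus a Rademacher sum, and the reduced process is fixed. W.h.p. that process satisfies (6.1). Since $|\bar y_f|\ge|z^0_f|$, the sum then has $\gtrsim r^{1-\gamma}$ coefficients of modulus $\gtrsim r^{-4\gamma}$.

Erdős's inequality [6] states that a Rademacher sum with $K$ coefficients of modulus at least $a$ lies in a given interval of length $b\ge a$ with probability $O(b/(a\sqrt K))$. Therefore
$$\mathbb P\big(|\Xi_h|<r^{1/2-6\gamma}\big)\le\tilde O(r^{-3\gamma/2})+o(1)=o(1).$$

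Changing the signs of both entries of the $h$th duel changes $\Xi_h$ into $-\Xi_h$. It leaves $\Xi_1,\dots,\Xi_{h-1}$ unchanged. Hence all the $\Xi_h$ are negative with probability at most $2^{-m}$. So (6.2) holds for some duel with probability at least $1-2^{-m}-o(1)$. Since $m$ is arbitrary, the proof is complete. ∎

## Appendix A. Reduction to a perturbed flow

*Proof of Lemma 3.1.* Let $h=p\delta N^{-(p-1)/2}=H/M$ and $Z_\ell=\sqrt NV^\top X_\ell$. Let $\mathcal F(Z)$ be the right side of (3.1) without $\xi$. Below, $C$ depends only on $p$, and $N$ is large.

The population loss is $-\sqrt N\sum_{i,j}w_{ij}m_{ij}^p$. Computing its Riemannian gradient gives
$$Z_{\ell+1}=Z_\ell+h\mathcal F(Z_\ell)+\Delta_\ell+\Delta'_\ell.$$
Here $\Delta_\ell$ is the martingale difference due to $W^{\ell+1}$, and $\Delta'_\ell$ is the retraction error. For tangent $U$,
$$\|R_X(U)-X-U\|_F=\|I-(I+U^\top U)^{1/2}\|_F\le\|U\|_F^2.$$
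The stochastic gradient has second moment at most $N^C$, uniformly in $X$. Thus $\mathbb E\|\Delta_\ell\|_F^2+\mathbb E\|\Delta_\ell'\|_F\le N^Ch^2$.

Define $Z(t)=Z_0+\int_0^t\mathcal F(Z_{\lfloor s/h\rfloor})\,ds$. By Doob's and Markov's inequalities, w.h.p.
$$\sup_{t\le H}\|Z(t)-Z_{\lfloor t/h\rfloor}\|_F\le N^C\sqrt h.$$
The map $\mathcal F$ is $N^C$-Lipschitz on matrices with entries bounded by $2\sqrt N$. So $\xi=\dot Z-\mathcal F(Z)$ satisfies a bound of the same form. Both bounds are at most $N^{-10p}$ if $C_p$ in (1.1) is large enough.

Finally, $V^\top X_0$ has the law of the $r\times r$ corner of a Haar orthogonal matrix of size $N$. Jiang [8, Theorem 1] proved that for $r=o(\sqrt N)$, the total variation distance between $\sqrt N$ times this corner and a matrix of i.i.d. standard Gaussians tends to zero. Conditioning the entries on $[-10\sqrt L,10\sqrt L]$ adds at most $2r^2N^{-50}$ to this distance. ∎
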